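# Tight Failure Bounds for Online Learning of Fully Observable STRIPS Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns an action model by acting pays for every action that fails. The OLAM algorithm learns lifted STRIPS models under full observability, without a teacher or resets, and its model is exact from the state where it stops. With $L$ operators and at most $m$ candidate atoms each, it may fail on the order of $L2^m$ times. We give a randomized algorithm that always meets the same guarantee and fails $O(L\min\{L,\sqrt m\}\,2^m/\sqrt m)$ times in expectation. This is worst-case optimal for $L\ge2$ when the number of objects is unrestricted. It follows from a finer bound that depends on the environment.

The cost can be far lower if the agent has a search procedure that would adequately explore the environment with $Q$ simulator queries. Then $O(Q+QH/\log Q)$ expected failures suffice, with no simulator and with constant error probability, where $H$ is the description length of the true preconditions. We give families of environments on which this is optimal too. These two bounds do not limit computation. A variant runs in time polynomial in the grounded problem when the exploration width of the environment is bounded by a known constant.

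## Introduction

Planners need action models, and learning them is an alternative to writing them by hand. When no traces are available, the agent must collect its own data. Lamanna et al. (2021) showed that this is possible in every fully observable STRIPS environment. Their algorithm, OLAM, terminates with a model that is *correct* and *integral* from the final state: from there, it has exactly the transitions of the environment.

However, this theorem leaves the cost of learning open. Its proof allows a failure for every set of candidate preconditions, and the algorithm needs a complete planner. Exponentially many failures are sometimes necessary (Walsh and Littman 2008), but this does not identify the optimal number, or the cost in easier environments. Query learning methods do not apply directly, since walking to one experiment may make the others unreachable.

In this paper, we present MINGAP, an algorithm for the same setting. Suppose that the $L$ operators have at most $m$ candidate atoms each and $N$ in total, of which $k$ are true preconditions. Let
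$$H=\ln\Big((N+1)\binom Nk\Big).$$
The agent does not know $k$. We prove the following results.

1. **Every environment.** MINGAP always attains the guarantee of OLAM, with $O(q+qH/\log q)$ expected failures, where $q=\max\{3,\beta\}$. Here $\beta$ is a parameter of the environment. Any learner that never errs needs $\beta$ failures on some version of the environment with stronger preconditions, started in a reachable state (Theorems 4 and 6).
2. **The worst case.** For $L\ge2$ and unrestricted sets of objects, the optimal expected number of failures is $\Theta(L\min\{L,\sqrt m\}\,2^m/\sqrt m)$, and MINGAP attains it (Theorems 4 and 7). Hence the order $L2^m$ can be improved exactly when $L=o(\sqrt m)$.
3. **The price of having no resets.** Given an adequate search procedure with $Q$ queries (Definition 3), an agent with resets needs at most $Q$ failures. Without resets, $O(QH/\log Q+Q\log(2/\varepsilon))$ expected failures suffice for error probability $\varepsilon$. For $\varepsilon=1/4$ this is optimal on a family with arbitrarily large $H/\log Q$ (Theorems 5 and 8).
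4. **Polynomial time.** The bounds above allow exponential computation. Given a constant bound on the exploration width (Definition 4), a variant with error probability $\varepsilon$ runs in time polynomial in the grounded problem and in $\log(1/\varepsilon)$. It needs no external planner and no bound on the size of preconditions (Corollary 1).

## Related work

The closest work is OLAM. Walsh and Littman (2008) show that general STRIPS operators cannot be learned efficiently from raw experience, and obtain polynomial bounds for short preconditions or with a teacher. We assume neither; when a small bound on precondition size is known, their bounds can be lower than ours. Mehta, Tadepalli, and Fern (2011) bound the number of planning attempts for suitable hypothesis classes, given a planner and a simulator.

Among later exploration methods, GLIB (Chitnis et al. 2021) samples goals at random and converges asymptotically in recurrent environments. OHCAM (Jewett, Solow, and Saisubramanian 2026) handles conditional effects and noise, and its exploration is evaluated empirically. We know of no earlier matching bounds on the failures needed for OLAM's guarantee with unrestricted preconditions.

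Our update rules and Lemma 1 are essentially those of OLAM, safe model learning (Juba, Le, and Stern 2021), and version space learning (Aineto and Scala 2024). Our contribution concerns the choice of experiments and their cost.

Several ideas come from learning theory. Bounds of the form $qH/\log q$ for membership queries are due to Moshkov (1983) and Hegedüs (1995). Testing minimal weakenings of a hypothesis appears in Bshouty et al. (2017). In those settings every query remains available throughout. Randomly testing predicted negatives is the idea of apple tasting (Helmbold, Littlestone, and Long 2000), and our efficient variant uses Winnow (Littlestone 1988). Rivest and Schapire (1993) remove resets from automata learning by a different technique, homing sequences.

Walsh, Goschin, and Littman (2010) run simulator-based planners on partly learned models. The search in Corollary 1 combines novelty pruning (Lipovetzky and Geffner 2012) with the Hamming neighborhoods of Chen and Giménez (2007).

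## Problem

We use the setting of Lamanna et al. (2021). The agent knows finite sets of predicates $\mathcal P$, operator names $\mathcal O$ and constants $\mathcal C$, with all arities. The *candidates* $U(op)$ of an operator are the atoms over its parameters. Candidates of different operators are regarded as distinct. We write $U$ for their union, $N=|U|\ge2$, $L=|\mathcal O|$, and $m$ for an upper bound on every $|U(op)|$.

A model $\mathcal M$ gives each operator three subsets of $U(op)$: preconditions $\mathsf{pre}(op)$ and disjoint effects $\mathsf{eff}^+(op)$, $\mathsf{eff}^-(op)$. A state is a set of ground atoms. The set $\mathcal A$ of ground actions is obtained by binding parameters to distinct constants. An action applies where its preconditions hold; it adds its positive effects and deletes its negative effects.

An *environment* consists of an unknown ground-truth model (GTM) $\mathcal M'$, the constants, and an initial state $s_0$. Primed precondition and effect sets belong to the GTM. We put $P^*=\bigcup_{op}\mathsf{pre}'(op)$ and $k=|P^*|$. A *learner* executes actions along a single trajectory, observing each state and whether each action succeeded. A failed action leaves the state unchanged. Unless stated otherwise, "applicable" and "reachable" refer to the GTM.

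A *pair* $(s,a)$ consists of a state and a ground action, and is reachable if $s$ is. For $a=op(\boldsymbol c)$, its *context* $\mathsf{ctx}(s,a)$ is the set of candidates of $op$ whose grounding by $\boldsymbol c$ is in $s$. The pair is applicable iff $\mathsf{pre}'(op)\subseteq\mathsf{ctx}(s,a)$. Distinct candidates have distinct groundings, so the successor $s'$ satisfies
$$\mathsf{ctx}(s',a)=\big(\mathsf{ctx}(s,a)\cup\mathsf{eff}'^{+}(op)\big)\setminus\mathsf{eff}'^{-}(op).\tag{1}$$

**Definition 1 (Correctness and exactness).** *$\mathcal M$ is* correct *if, for every set of constants and every transition $(s,a,s')$ of $\mathcal M$, the GTM has a transition $(s,a,s'')$ with $s''\supseteq s'$. It is* exact from $s$ *if it has the same transitions as the GTM at every state reachable from $s$.*

Both models are deterministic. Hence exactness from $s$ is equivalent to the conjunction of correct and integral approximation from $s$ in the sense of Lamanna et al. We call a run of a learner *exact* if it stops with a model that is exact from the final state.

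**Definition 2 (Boundary size).** *A* restriction *of the GTM is a model $\mathcal M''$ with the same effects and with $\mathsf{pre}''(op)\supseteq\mathsf{pre}'(op)$ for all $op$. A* trap *of a transition graph is a strongly connected component with no outgoing transition. The* boundary *of a trap $D$ of $\mathcal M''$ consists of the inclusion-minimal members among the nonempty sets*
$$\mathsf{pre}''(op)\setminus\mathsf{ctx}(s,op(\boldsymbol c)),\qquad s\in D,\quad op(\boldsymbol c)\in\mathcal A.$$
*The* boundary size *$\beta$ is the largest cardinality of a boundary, over all restrictions and all their traps that are reachable from $s_0$ in the GTM.*

An antichain of subsets of an $m$-element set has at most $W=\binom m{\lfloor m/2\rfloor}$ members (Sperner 1928). Thus $\beta\le LW$.

A *literal* of $op$ is a candidate of $op$ or its negation. A *witness* for it is an applicable pair of $op$ whose context makes it true.

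**Definition 3 (Search procedure).** *A* search procedure *$\Sigma$ is a deterministic algorithm that receives a state $s$ and queries pairs $(u,a)$, where $u$ is $s$ or an earlier answer. In the* true run, *the answer is the successor if the pair is applicable, and $\bot$ otherwise. The following properties are required for every $s$ reachable from $s_0$.*

1. *$\Sigma$ has* budget *$Q$ if it stops within $Q$ queries whenever each answer is either the true successor or $\bot$.*
2. *$\Sigma$ is* adequate *if every literal with a witness reachable from $s$ has a witness among the queries of the true run from $s$.*

Exhaustive breadth-first search is always adequate. The agent has no simulator with which to perform a true run.

## Learning algorithm

MINGAP maintains a model $\mathcal M$, a family $\mathsf{pre}_\bot$ of sets that record failures, and sets $\mathsf{neg}(op)$ of candidates that were false before every success of $op$. The *gap* of a pair of $op$ is
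$$\mathsf{gap}(s,a)=\mathsf{pre}(op)\setminus\mathsf{ctx}(s,a).$$
The pair is:

- *known* if its gap is empty and its context is disjoint from $\mathsf{neg}(op)$;
- *refuted* if its gap includes a member of $\mathsf{pre}_\bot$;
- *open* otherwise.

The *known graph* consists of the transitions of $\mathcal M$ at known pairs.

Each iteration of Algorithm 1 is a *round*. The agent simulates $\Sigma$ on the known graph and executes one of the open pairs that it meets. This execution is the *experiment* of the round. The next round starts from wherever the agent then stands.

> **Algorithm 1** MINGAP
>
> 1. Observe $s$. Set $\mathsf{pre}_\bot\leftarrow\emptyset$. For all $op$, set $\mathsf{pre}(op),\mathsf{neg}(op),\mathsf{eff}^-(op)\leftarrow U(op)$ and $\mathsf{eff}^+(op)\leftarrow\emptyset$.
> 2. Repeat lines 3–10, with $s$ always denoting the current state.
> 3. In exhaustive mode, execute known pairs until $s$ is in a trap of the known graph.
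> 4. Run $\Sigma$ from $s$, answering known pairs by $\mathcal M$ and all others by $\bot$.
> 5. Let $\Phi$ be the set of inclusion-minimal gaps of the open pairs queried. If $\Phi=\emptyset$, return $\mathcal M$.
> 6. If some $\phi\in\Phi$ is promising, select the first one (a *guided* round). Otherwise draw $\phi$ uniformly from $\Phi$ (a *blind* round).
> 7. Take a queried open pair $(u,a)$ with gap $\phi$, and let $op$ be its operator. Go to $u$ along the known pairs by which $\Sigma$ first generated it. Execute $a$.
> 8. On failure, add $\phi$ to $\mathsf{pre}_\bot$.
> 9. On success, let $X$ and $X'$ be the contexts of $a$ before and after. Remove the atoms of $\phi$ from $\mathsf{pre}(op)$ and from every member of $\mathsf{pre}_\bot$. Remove $X$ from $\mathsf{neg}(op)$, remove $X'$ from $\mathsf{eff}^-(op)$, and add $X'\setminus X$ to $\mathsf{eff}^+(op)$.
> 10. In bounded mode, return $\mathcal M$ if this round ends an epoch in which no blind round succeeded.

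There are two modes. In *exhaustive mode*, $\Sigma$ is exhaustive breadth-first search. In *bounded mode*, the input includes a procedure $\Sigma$ with budget $Q\ge3$ and a number $\varepsilon\in(0,1)$. We put $\tau=\lceil Q\ln(2/\varepsilon)\rceil$ and group the blind rounds into consecutive *epochs*, the $j$-th of which has $j\tau$ blind rounds.

There are also two rules for deciding which gaps are promising.

**Counting rule.** Give each $P\subseteq U$ the weight $\mu(P)=1/\big((N+1)\binom N{|P|}\big)$. These weights sum to 1. Let $V$ contain the sets $P$ that meet the gap of every past failed experiment and avoid the gap of every past successful one, each gap being taken at the time of its experiment. A gap $\phi$ is promising if
$$\mu(\{P\in V:P\cap\phi=\emptyset\})\ \ge\ \mu(V)/\sqrt g,\qquad g=\max\{3,|\Phi|\}.$$

**Winnow rule.** Each candidate has a weight, initially 1. A gap is promising if its total weight is below $N$. When a guided round fails, the weights in its gap are doubled.

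## Termination, correctness and integrity

The results of this section hold for both rules.

**Lemma 1.** *At every step:*

1. *$\mathsf{pre}(op)\supseteq\mathsf{pre}'(op)$, $\mathsf{eff}^+(op)\subseteq\mathsf{eff}'^+(op)$, $\mathsf{eff}^-(op)\supseteq\mathsf{eff}'^-(op)$, and $\mathsf{eff}^+(op)\cap\mathsf{eff}^-(op)=\emptyset$;*
2. *a pair is applicable iff its gap is disjoint from $P^*$, and no refuted pair is applicable;*
3. *every known pair is applicable, and $\mathcal M$ gives its true successor.*

*Proof.* We omit the argument $op$. Item 1 holds initially. At a success, $\mathsf{pre}'\subseteq X$, so $\phi$ contains no true precondition. By (1), $X'\setminus X\subseteq\mathsf{eff}'^+$ and $X'\cap\mathsf{eff}'^-=\emptyset$. An atom entering $\mathsf{eff}^+$ is in $X'$, so it is removed from $\mathsf{eff}^-$. Thus item 1 is preserved.

The equivalence in item 2 follows from $\mathsf{pre}\supseteq\mathsf{pre}'$. Every set added to $\mathsf{pre}_\bot$ therefore meets $P^*$, and line 9 removes no atom of $P^*$ from it. Hence refuted pairs are inapplicable.

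For item 3, we first show that
$$\mathsf{eff}'^+\setminus\mathsf{eff}^+\subseteq\mathsf{pre},\qquad \mathsf{eff}^-\setminus\mathsf{eff}'^-\subseteq\mathsf{neg}.\tag{2}$$
Both inclusions hold initially. If $p\in\mathsf{eff}'^+$ leaves $\mathsf{pre}$, then $p\in X'\setminus X$, so $p$ enters $\mathsf{eff}^+$. If $p\notin\mathsf{eff}'^-$ leaves $\mathsf{neg}$, then $p\in X$ and hence $p\in X'$, so $p$ is removed from $\mathsf{eff}^-$.

Now let $X$ be the context of a known pair. The pair is applicable by item 2. By (2), $X\cup\mathsf{eff}^+=X\cup\mathsf{eff}'^+$. An atom of $\mathsf{eff}^-\setminus\mathsf{eff}'^-$ is outside $X$ by (2), and outside $\mathsf{eff}^+$ by item 1. Deleting it changes nothing, so the two successors coincide. □

In particular, only experiments can fail, and all pairs queried at line 4 are reachable from $s$.

**Theorem 1 (Termination).** *Every run stops, after at most $2N$ successful experiments and at most $L2^m$ failures.*

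*Proof.* An experiment is not a known pair, so its success removes an atom from $\mathsf{pre}(op)$ or $\mathsf{neg}(op)$. This happens at most $2N$ times. After a failure, the recorded set always equals the current gap of the failed context, so pairs with that operator and context stay refuted. Each operator has at most $2^m$ contexts. □

**Theorem 2 (Correctness).** *The model $\mathcal M$ is correct at every step.*

*Proof.* By item 1 of Lemma 1, an action applicable in $\mathcal M$ is applicable in the GTM, for any constants. In $\mathcal M$ it adds a subset of the true positive effects and deletes a superset of the true negative effects. □

The agent is *settled* if every applicable pair reachable from its current state is known. By Lemma 1, $\mathcal M$ is then exact from that state. A settled agent stays settled, because its reachable set can only shrink and known pairs stay known. A round is settled if the agent is settled at line 4. Every experiment in a settled round fails.

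**Lemma 2.** *If $\Sigma$ is adequate, then in every unsettled round some gap in $\Phi$ is disjoint from $P^*$. Hence an unsettled blind round succeeds with conditional probability at least $1/|\Phi|$.*

*Proof.* Take a reachable applicable pair that is not known. Either some $p\in\mathsf{pre}(op)$ is false in its context, or some $p\in\mathsf{neg}(op)$ is true in it. Let $\ell$ be $\neg p$ or $p$ accordingly. The pair is a witness for $\ell$, and no witness for $\ell$ is known.

By adequacy, the true run queries an applicable pair that is not known. Consider the first one. Each earlier query is known or inapplicable, so line 4 answers it as the true run does. Since $\Sigma$ is deterministic, line 4 also queries this pair. By Lemma 1, the pair is open and its gap avoids $P^*$. That gap includes a member of $\Phi$, which also avoids $P^*$. □

**Theorem 3 (Integrity).** *In exhaustive mode, every run is exact. In bounded mode with an adequate $\Sigma$, the run is exact with probability at least $1-\varepsilon$.*

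*Proof.* If the algorithm returns at line 5, the agent is settled by Lemma 2. Suppose that it returns unsettled at the end of epoch $j$. Then all $j\tau$ blind rounds of that epoch were unsettled and failed. Since $|\Phi|\le Q$, this has probability at most $(1-1/Q)^{j\tau}\le(\varepsilon/2)^j$. The sum over $j\ge1$ is at most $\varepsilon$. □

## Cost of learning

Let $G$ be the number of failed guided rounds, and $T$ the number of unsettled blind rounds.

**Lemma 3.** *Suppose that $\Sigma$ is adequate, $q\ge3$, and $|\Phi|\le q$ in every round.*

1. *With the counting rule, $\mathbb E[G+T]\le 2qH/\ln q$.*
2. *With the Winnow rule, $G\le F$ and $\mathbb E[T]\le q(F+1)$, where $F=k\lceil\log_2N\rceil$.*

*Proof.* For item 1, Lemma 1 gives $P^*\in V$ at all times, and $\mu(P^*)=e^{-H}$. Thus $\ln\mu(V)$ starts at 0, never increases, and decreases by at most $H$ in total. Put $c=(\ln q)/(2q)$, and note that $3\le g\le q$.

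A failed guided round multiplies $\mu(V)$ by at most $1-1/\sqrt g$. It therefore decreases $\ln\mu(V)$ by at least $1/\sqrt q\ge c$.

In a blind round no gap is promising, so a success multiplies $\mu(V)$ by less than $1/\sqrt g$. If the round is unsettled, Lemma 2 shows that the conditional expected decrease is at least $(\ln g)/(2g)$. This is at least $c$, since $(\ln x)/x$ decreases for $x\ge3$.

For a fixed GTM, whether a round counts towards $G+T$ is determined before its random draw. Summing the conditional expectations gives $c\,\mathbb E[G+T]\le H$.

For item 2, each failed guided round doubles the weight of some atom of $P^*$. Only weights below $N$ are doubled, so $G\le F$. The total weight of $\bigcup_{op}\mathsf{pre}(op)$ starts at $N$. It increases only in failed guided rounds, by less than $N$ each time, and it drops by at least $N$ in each successful blind round. Hence at most $F+1$ blind rounds succeed. By Lemma 2, their expected number is at least $\mathbb E[T]/q$. □

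**Theorem 4 (Failures in every environment).** *In exhaustive mode with the counting rule, for every $q\ge\max\{3,\beta\}$, the expected number of failures is at most*
$$\beta+\frac{2qH}{\ln q}.$$
*For $m\ge3$ it is also at most*
$$\min\{9L^2W,\ L2^m\}=O\big(L\min\{L,\sqrt m\}\,2^m/\sqrt m\big).$$

*Proof.* Let $D$ be the trap reached at line 3. Line 4 queries exactly the pairs with state in $D$. If one of them is open with an empty gap, then $|\Phi|=1$.

Otherwise, the pairs at $D$ with an empty gap are exactly the known ones. So $D$ is a trap of the restriction whose preconditions are the current sets $\mathsf{pre}(op)$. We claim that each $\phi\in\Phi$ is in its boundary. Suppose that a pair at $D$ has a nonempty gap strictly inside $\phi$. This pair is not known, and by minimality of $\phi$ it is not open. It is therefore refuted. Then every pair with gap $\phi$ is refuted, a contradiction.

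Thus $|\Phi|\le q$ always, and Lemma 3 bounds the expected number of failures in unsettled rounds by $2qH/\ln q$.

From the first settled round on, the known graph is fixed and the agent stays in one trap. No open pair there has an empty gap, since it would be applicable. Each experiment refutes a different member of the boundary of that trap. Hence there are at most $\beta$ further failures.

For the second claim take $q=LW$. We have $H\le2N\ln2\le2Lm\ln2$ and $W\ge2^{m/2}$, so $H/\ln q\le4L$. The first bound is then at most $LW+8L^2W\le9L^2W$. Theorem 1 gives the bound $L2^m$. Finally, $W=\Theta(2^m/\sqrt m)$. □

On individual environments the saving over OLAM can be exponential. Take a unary predicate $p$, a nullary predicate $h$, and $L$ operators with $m-1$ parameters, precondition $h$, and no effects. Let $h$ be false, and let $p$ hold for half of $2(m-1)$ constants. Each operator has $2^{m-1}$ distinct gaps. As specified, OLAM continues until each of them has been recorded, so it fails $L2^{m-1}$ times. In exhaustive mode MINGAP fails $L$ times, once on the gap $\{h\}$ of each operator.

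**Theorem 5 (Failures with a bounded search).** *In bounded mode with an adequate $\Sigma$, the expected number of failures is at most:*

1. *$6QH/\ln Q+3\tau$ with the counting rule;*
2. *$F+3Q(F+1)+3\tau$ with the Winnow rule, where $F=k\lceil\log_2N\rceil$.*

*A run with $f$ failures executes at most $Q(f+2N)$ actions. With the Winnow rule, every run takes time polynomial in the input size, $N$, $Q$, $\log(1/\varepsilon)$, the number of ground atoms, and the time for a run of $\Sigma$.*

*Proof.* We show that there are at most $3T+3\tau$ blind rounds. If $T=0$, the algorithm stops by the end of epoch 1. Otherwise, let the last unsettled blind round lie in epoch $J$, so that $T>\tau J(J-1)/2$. No round of epoch $J+1$ succeeds. The number of blind rounds is thus at most
$$\tau\frac{(J+1)(J+2)}2\le3\tau+3\tau\frac{J(J-1)}2\le3\tau+3T.$$
The first inequality is equivalent to $(J-1)(J-2)\ge0$. There are at most $G+3T+3\tau$ failures, and Lemma 3 with $q=Q$ gives both bounds.

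The pairs executed in a round are distinct queries of one run of $\Sigma$, so there are at most $Q$ of them. At most $f+2N$ rounds execute any action.

Every epoch except the last contains a successful experiment, so there are at most $2N+1$ epochs. With the Winnow rule there are at most $2N+F$ guided rounds. The number of rounds is therefore $O(N^2\tau)$, and so is $|\mathsf{pre}_\bot|$. Weights stay below $2N$. Hence each round takes polynomial time. □

We next give a structural condition under which an adequate search has polynomial budget. A *$w$-tuple* is a conjunction of at most $w$ ground literals.

**Definition 4 (Exploration width).** *A set $Y$ of states is* $w$-accessible *from $s$ if one of the following holds.*

1. *There are $w$-tuples $t_0,\dots,t_d$ such that $t_0$ holds in $s$, every shortest plan from $s$ for $t_i$ extends by one action to a shortest plan for $t_{i+1}$ when $i<d$, and every shortest plan for $t_d$ ends in $Y$.*
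2. *Some plan from $s$ to $Y$ visits only states that differ from $s$ in at most $w$ atoms.*

*An environment has* exploration width *at most $w$ if, for every reachable $s$ and every literal with a witness reachable from $s$, the set of states of its witnesses is $w$-accessible from $s$.*

The condition concerns only the $2N$ literals of the operators. The goals for which the learned model is later used may have any width.

**Corollary 1.** *Fix $w\ge1$, and let $n$ be the number of ground atoms. On environments of exploration width at most $w$, MINGAP can be run in time polynomial in the input size, $n$, $|\mathcal A|$, $N$ and $\log(1/\varepsilon)$. Its model is always correct, and its run is exact with probability at least $1-\varepsilon$.*

*Proof.* Let $\Sigma$ be a breadth-first search that queries all actions in each state it keeps. It keeps the root $s$. It keeps a new state if that state satisfies a $w$-tuple that no earlier kept state satisfies, or differs from $s$ in at most $w$ atoms. It runs in polynomial time and has budget $Q=2|\mathcal A|(2n+1)^w$.

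For adequacy, it suffices to show that the true run keeps a state of every $w$-accessible set $Y$. In case 2 of Definition 4, all states on the plan are kept, by induction along the plan.

In case 1 we follow Lipovetzky and Geffner (2012). Shortest plans for $t_i$ have length $i$. Suppose that a kept state at depth $i$ satisfies $t_i$, as the root does for $i=0$. Its expansion generates a state satisfying $t_{i+1}$. The first generated state that satisfies $t_{i+1}$ therefore has depth exactly $i+1$, and it is kept. The state obtained for $t_d$ is in $Y$.

Now apply Theorems 2, 3 and 5 with the Winnow rule. □

## Lower bounds

The learners in this section may be randomized and may use unlimited computation.

**Theorem 6 (Boundaries must be tested).** *Consider a learner that is exact with probability 1 on every environment. For every environment of boundary size $\beta$, there are a restriction of its GTM and a reachable starting state on which the learner fails at least $\beta$ times with probability 1.*

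*Proof.* Let $\mathcal M''$ and $D$ attain $\beta$. Start the learner in $D$, with $\mathcal M''$ as the true model. It stays in $D$.

Let $\phi$ be in the boundary, and obtain $\mathcal M_\phi$ by removing $\phi$ from the preconditions of $\mathcal M''$. By minimality, the two models differ on $D$ exactly at the pairs whose set of unmet preconditions is $\phi$.

Suppose that a finite run of positive probability executes no such pair. The same run, with the same output, has positive probability under $\mathcal M_\phi$. From its final state, a pair on which the models differ is reachable in both. So the run cannot be exact for both, a contradiction. Each member of the boundary therefore causes a separate failure. □

The remaining bounds use *mazes*. The constants of a maze are rooms. Its predicates are a unary `at`, binary `edge` and `door`, and $r$ unary *features*. Initially `at` holds for exactly one room. Every operator has parameters $(x,y)$, adds $\texttt{at}(y)$, and deletes $\texttt{at}(x)$. It has $2r+10$ candidates.

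The operator `move` requires $\texttt{at}(x)$ and $\texttt{edge}(x,y)$. Every other operator is a *lock*, and requires $\texttt{at}(x)$, $\texttt{door}(x,y)$, and a *secret* set of feature atoms. An *attempt* is the execution of a lock on a door leaving the current room. The outcome of any other action can be read from the state.

A *maze family* is a finite set of mazes that differ only in their secrets and satisfy two conditions. In each member, $s_0$ is reachable from every reachable state. Any two members disagree on some pair that is reachable in both. Consequently, no run is exact for two members.

**Lemma 4.** *Let $\mathcal Z$ be a maze family and $t\ge1$. Suppose that each attempt can be classified, from the attempt and the preceding history, as a* trial, *a* probe, *or an attempt whose outcome is determined by that history. Suppose that every run has at most $t$ successful trials and at most $t$ probes. If a learner is exact with probability at least $3/4$ on each member, then on some member its expected number of failed trials is at least*
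$$\frac t4\left(\frac{|\mathcal Z|^{1/t}}{4e}-1\right).$$

*Proof.* Let $Y$ be the largest of these expectations, which we may assume finite, and put $X=\lfloor4Y\rfloor$. By Markov's inequality, on each member the run is exact and has at most $X$ failed trials with probability at least $1/2$. Fix the random choices of the learner so that this holds on at least half of $\mathcal Z$.

For each of these runs, list the outcomes of its trials. Pad the list at the end to obtain exactly $t$ successes and $X$ failures. Also list the outcomes of its probes, padded to length $t$. The two lists determine the run: simulate the learner, and read the next entry of the appropriate list at each trial or probe. Different members have different runs, so
$$\frac{|\mathcal Z|}2\le2^t\binom{X+t}t\le\left(\frac{2e(X+t)}t\right)^t.$$
Taking $t$-th roots gives $|\mathcal Z|^{1/t}\le4e(X/t+1)$. Since $X\le4Y$, the bound follows. □

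**Theorem 7 (Worst case).** *For all $L\ge2$ and all sufficiently large $m$, there is a family of environments with $L$ operators and at most $m$ candidates each with the following property. Every learner that is exact with probability at least $3/4$ on each member has, on some member,*
$$\Omega\big(L\min\{L,\sqrt m\}\,2^m/\sqrt m\big)$$
*expected failures. The number of constants in the construction is not polynomial in $m$.*

*Proof.* Put $r=\lfloor(m-10)/2\rfloor$ and $t=\min\{\lfloor L/2\rfloor,\lfloor\sqrt r\rfloor\}$. We use `move` and $L-1$ locks. Let $R$ be the set of the $2r$ feature atoms over $x$ and $y$. A sequence $(S_1,\dots,S_j)$ of subsets of $R$, with $0\le j\le t$, is *admissible* if $|S_i|=r+i$ for all $i$ and no member includes an earlier one.

Each set in an admissible sequence of length less than $t$ has at most $r^t$ supersets of the next size. So the sequence has at least $\binom{2r}{r+t}-tr^t$ admissible extensions by one set. For $r\ge4$,
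$$\frac{\binom{2r}{r+t}}{\binom{2r}r}=\prod_{i=1}^t\Big(1-\frac t{r+i}\Big)\ge\Big(1-\frac1{\sqrt r}\Big)^{\sqrt r}\ge\frac14.$$
Also $tr^t=2^{o(r)}$. For large $r$ there are therefore at least $\binom{2r}r/5$ extensions.

*The maze.* There is a room $h_\sigma$ for every admissible sequence $\sigma$. The agent starts in the room of the empty sequence, to which every other room has an edge. For each admissible extension $\sigma S$, add a room $u_{\sigma S}$, an edge $h_\sigma\to u_{\sigma S}$, and a door $u_{\sigma S}\to h_{\sigma S}$. Give the two ends of this door features so that exactly the atoms of $S$ hold on it. No room lies on two doors, so this is consistent.

*The secrets.* Choose an admissible sequence $(Z_1,\dots,Z_t)$ and distinct locks $o_1,\dots,o_t$. Lock $o_j$ has secret $Z_j$, and all other locks have secret $R$. There are $L-j\ge L/2$ choices for $o_j$, so
$$|\mathcal Z|^{1/t}\ge \frac L{10}\binom{2r}r.$$

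Let $\sigma=(Z_1,\dots,Z_{j-1})$, and consider the door from $u_{\sigma S}$, which we call a door of level $j$. Locks $o_i$ with $i<j$ fail on it by admissibility. Lock $o_j$ succeeds iff $S=Z_j$. All other locks fail because their secrets are larger than $S$. Thus exactly one choice of lock and door leads past each level. Two members disagree at the first level where their choices differ, so $\mathcal Z$ is a maze family.

Call an attempt a trial if no door of its level has been opened before. At most $t$ trials succeed, and the history determines the outcomes of all other attempts. Lemma 4 gives $\Omega\big(tL\binom{2r}r\big)$ expected failures. Finally, $t=\Theta(\min\{L,\sqrt m\})$ and $\binom{2r}r=\Theta(2^m/\sqrt m)$. □

**Theorem 8 (Bounded search).** *Let $t\ge1$ and $b,d\ge2$ be integers with $B=d^b\ge\max\{tbd,22\}$. There are a family of two-operator environments and a search procedure adequate for all of them, with budget $Q=8B\ge N$ and $H=\Theta(t\log Q)$, such that the following holds. Every learner that is exact with probability at least $3/4$ on each member has, on some member, in expectation,*
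$$\text{at least }\ \frac{tB}{87}=\Omega\Big(\frac{QH}{\log Q}\Big)\ \text{ failures and at least }\ \frac{tB^2}{87}=\Omega\Big(\frac{Q^2H}{\log Q}\Big)\ \text{ actions}.$$

*Proof.* Write $[j]=\{1,\dots,j\}$. We use `move`, one lock, and $r=tbd$ features $f_{i,j,v}$, with $i\in[t]$, $j\in[b]$, $v\in[d]$. A member is given by *keys* $z_1,\dots,z_t\in[d]^b$. Its secret consists of the atoms $f_{i,j,z_i(j)}(x)$ for $i\in[t]$, $j\in[b]$. Thus $|\mathcal Z|=B^t$.

We have $N=4tbd+20\le8B$ and $k=tb+4$. Hence $tb\le k\le3tb$ and $d\le N/k\le4d$. The inequalities $(N/k)^k\le\binom Nk\le(eN/k)^k$ give $H=\Theta(t\log Q)$.

*The maze.* There are $t$ wings in cyclic order. Wing $i$ contains:

- a one-way corridor of $B$ rooms joined by edges;
- a *key room* for each $z\in[d]^b$, with an edge from the last corridor room and an edge back to the first;
- a hall, entered by a door from each key room;
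- a *side room* for each of the $r$ features, with an edge from the hall, and with both an edge and a door to the first corridor room of the next wing.

Key room $z$ of wing $i$ lacks exactly the features $f_{i,j,v}$ with $v\ne z(j)$. The side room of $f$ lacks exactly $f$. All other rooms have all features. The agent starts in the first corridor room of wing 1.

The door of key room $z$ in wing $i$ opens iff $z=z_i$. The door of the side room of $f$ opens iff $f(x)$ is not in the secret. All rooms are mutually reachable, and different keys open different doors. So this is a maze family.

*The search.* From a hall or side room, $\Sigma$ first queries at most two moves to reach the next corridor, stopping if an answer is $\bot$. It then searches the current wing breadth-first, querying each edge and door that leaves a generated room of that wing. This takes at most $4B+3r+1\le8B$ queries. The true run reaches every room of the wing.

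We check adequacy. At an applicable pair, the non-feature candidates depend only on whether $(x,y)$ is an edge, a door, or both. For each operator, every possible case occurs at an applicable pair in every wing. It remains to consider feature literals.

For `move`, corridor edges witness $f(x)$ and $f(y)$. The edges into and out of the side room of $f$ witness $\neg f(y)$ and $\neg f(x)$. For the lock, the correct key door witnesses $f(y)$, and $\neg f(y)$ has no witness anywhere. The literal $\neg f(x)$ has a witness only if $f(x)$ is not in the secret, and then the side room of $f$ provides one. Finally, there are $tb(d-1)\ge2$ features outside the secret. The side room of one of them, other than $f$, provides a witness for $f(x)$.

*The bound.* A trial is the first attempt at a key door in a wing where no key door has yet opened. A probe is the first attempt at a side door, made while some key has not been found. Any other attempt repeats an earlier one or depends only on keys already found, so the history determines its outcome.

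At most $t$ trials succeed. Until all keys are found, the agent cannot complete the cycle, and so it visits at most one side room in each wing. Hence there are at most $t$ probes. Since $B\ge8e$, Lemma 4 gives at least $tB/(32e)\ge tB/87$ failed trials in expectation.

Different trials take place in different key rooms. Every entry into a key room requires a new traversal of the corridor, which takes $B$ moves. This gives the bound on actions. □

For $\varepsilon=1/4$, Theorem 8 matches the bounds of Theorem 5 for the counting rule on both failures and actions, up to constant factors. An agent that could reset to $s_0$ would instead execute the true run of $\Sigma$, replaying known paths as needed, and would fail at most $Q$ times. By adequacy, the updates of line 9 would then make every reachable applicable pair known. On this family, the absence of resets therefore costs a factor $\Omega(H/\log Q)$ in failures.

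## Conclusions

For fully observable STRIPS environments with at least two operators and unrestricted sets of objects, we determined up to a constant factor the worst-case expected number of failures needed to obtain OLAM's guarantee. The same algorithm has a bound in terms of the boundary size of each environment. Given an adequate bounded search, it meets the guarantee with high probability, at a cost that cannot be improved in general for constant error. A variant runs in polynomial time when the exploration width is bounded by a known constant.

As in OLAM, exactness holds from the final state, and the exhaustive mode deliberately enters traps. We have no polynomial-time implementation of the counting rule, and we have not evaluated the algorithm experimentally. It remains open whether the bound $O(Q+QH/\log Q)$ can be attained in polynomial time.
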